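# The Cost of Deleting Subsumed Rules under Minimal Founded Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal founded semantics of Furfaro, Greco and Greco reads disjunction inclusively and has its model checking problem in coNP, but its models can change when a subsumed rule is deleted. We determine, for finite ground programs, how far this defect can be repaired and at what cost. Consider any semantics that is founded, reads disjunction inclusively and is unaffected by adding resolvents, as minimal founded semantics is. If it is also unaffected by deleting subsumed rules, then its model checking problem is NP-hard, and $\Theta_2^P$-hard under randomized reductions. The bound is attained: minimal founded semantics has a greatest restriction that is invariant under strong equivalence, this restriction has all four properties, and its model checking problem is in $\Theta_2^P$. It can be obtained by applying minimal founded semantics to a strongly equivalent program, but we prove that this program must sometimes be exponentially large.

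## 1 Introduction

Disjunctive stable model semantics (Gelfond and Lifschitz 1991) often treats a disjunction as exclusive. More liberal proposals include the disjunctive database rule (Ross and Topor 1988), possible models (Sakama and Inoue 1994) and determining inference (Shen and Eiter 2019); Aguado et al. (2025) compare several recent ones. *Minimal founded semantics* (Furfaro et al. 2004) selects the minimal models whose atoms can all be derived from the reduct when a rule may yield its whole head. It agrees with stable model semantics on normal and on positive programs, and model checking is coNP-complete for both.

Furfaro et al. end their paper by observing that subsumed rules cannot be deleted under their semantics, and they ask for a study of its abstract properties. We show that this defect cannot be removed while keeping both the basic properties of the semantics and the coNP bound, unless NP = coNP.

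### Motivating examples

The first two programs are Examples 1 and 7 of Furfaro et al.

**Example 1.** The program
$$a\vee b\vee c\leftarrow\qquad\quad \leftarrow\neg a\qquad\quad \leftarrow\neg b$$
has no stable model, whereas $\{a,b\}$ is minimal founded. A repaired semantics should keep this model. □

**Example 2.** The program
$$eat\vee drink\leftarrow\qquad\quad eat\leftarrow\qquad\quad thirsty\leftarrow\neg drink$$
has the minimal founded model $\{eat,drink\}$. The model disappears if we delete the first rule, which the second one subsumes. □

Deleting subsumed rules in advance does not solve the problem, because the subsuming rule may be implicit.

**Example 3.** In Example 2, replace $eat\leftarrow$ by
$$lunch\vee dinner\leftarrow\qquad\quad eat\leftarrow lunch\qquad\quad eat\leftarrow dinner.$$
No rule is subsumed, and $\{lunch,eat,drink\}$ is minimal founded. Adding the resolvents $eat\vee dinner\leftarrow$ and $eat\leftarrow$ leaves the minimal founded models unchanged. After these additions, the only rule that derives $drink$ is subsumed. □

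### Contributions

We prove the following for finite ground programs.

- **A lower bound for all repairs.** Every founded, inclusive semantics that is unaffected by adding resolvents and by deleting subsumed rules (Definition 3) has an NP-hard model checking problem. The problem is also $\Theta_2^P$-hard under randomized reductions (Theorem 2). Any three of the four properties are compatible with model checking in coNP.
- **An optimal repair.** Among the restrictions of minimal founded semantics that are invariant under strong equivalence there is a greatest one, which we characterize model-theoretically (Theorem 1). It has all four properties, and its model checking problem is in $\Theta_2^P$ (Theorem 3).
- **An unconditional size bound.** Every program has a strongly equivalent form whose minimal founded models are exactly those of the repaired semantics. For a program with $O(n)$ atoms and rules, every such form may need $2^n$ rules (Theorem 4).

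The closest syntax-independent treatment of inclusive disjunction that we know is *curbing* (Eiter et al. 1993). It applies to classical theories, without default negation, and its model checking problem is PSPACE-complete (Eiter and Gottlob 2000). Our characterization is related to a result of Eiter et al. (2004): a program is strongly equivalent to a normal one exactly when its SE-models are closed under here-intersection. We instead use closure under intersection with one fixed set.

### Organization of the paper

Section 2 fixes notation. Section 3 introduces the repaired semantics and shows that it is the greatest invariant one. Section 4 contains the complexity and size bounds, and Section 5 concludes.

## 2 Preliminaries

A *rule* has the form $A\leftarrow B,\neg C$, where $A,B,C$ are finite sets of ground atoms, not all empty. The head $A$ is read as a disjunction. The rule is a *denial* if $A=\emptyset$, *normal* if $|A|\le1$, and *positive* if $C=\emptyset$. A *program* $P$ is a finite set of rules, and $At(P)$ is its set of atoms. An *interpretation* is a finite set of atoms, and models are classical models.

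The *reduct* $P/M$ consists of the rules $A\leftarrow B$ such that $A\leftarrow B,\neg C$ is in $P$ and $C\cap M=\emptyset$. Thus $M\models P$ iff $M\models P/M$, and $M\subseteq T$ implies $P/T\subseteq P/M$. A model $M$ is *stable* if it is a minimal model of $P/M$. We write $\mathcal{MM}(P)$ and $\mathcal{SM}(P)$ for the sets of minimal and stable models.

A set $X$ is *closed* for $P$ at $M$ if $B\subseteq X$ implies $A\subseteq X$ for every rule $A\leftarrow B$ of $P/M$. Let $Der_P(M)$ be the least closed set; this is the fixpoint $S^\omega_{P/M}(\emptyset)$ of Furfaro et al. A model $M$ is *founded* if $M\subseteq Der_P(M)$, and $\mathcal{MF}(P)$ is the set of minimal models that are founded. As in their Definition 4, a derivation may pass through atoms outside $M$. The founded models of a normal program are its stable models.

A pair $(H,T)$ is an *SE-model* of $P$ if $H\subseteq T$, $T\models P$ and $H\models P/T$. The set of these pairs is $SE(P)$. For $H\subseteq T$, membership depends only on $H\cap At(P)$ and $T\cap At(P)$, so we disregard other atoms when convenient. Programs $P$ and $Q$ are *strongly equivalent*, written $P\equiv_sQ$, if $\mathcal{SM}(P\cup R)=\mathcal{SM}(Q\cup R)$ for all programs $R$.

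**Fact 1** (Lifschitz et al. 2001; Turner 2003). $P\equiv_sQ$ iff $SE(P)=SE(Q)$. □

A rule $A\leftarrow B,\neg C$ *subsumes* a different rule $A'\leftarrow B',\neg C'$ if $A\subseteq A'$, $B\subseteq B'$ and $C\subseteq C'$. The rules $A\cup\{a\}\leftarrow B,\neg C$ and $A'\leftarrow B'\cup\{a\},\neg C'$ have the *resolvent*
$$A\cup A'\leftarrow B\cup B',\neg(C\cup C').$$
Adding a resolvent and deleting a subsumed rule both preserve SE-models.

A positive rule $A\leftarrow B$ is *tautological* if $A\cap B\neq\emptyset$. A *prime implicate* of a satisfiable positive program $\Pi$ is a non-tautological positive rule that is entailed by $\Pi$ and is not subsumed by another entailed rule.

**Fact 2** (Quine 1955). A satisfiable positive program without tautological rules can be turned into the set of its prime implicates by finitely many additions of resolvents and deletions of subsumed rules. □

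A *semantics* $\mathcal S$ assigns to each program $P$ a set $\mathcal S(P)$ of its models. It is *invariant* if $P\equiv_sQ$ implies $\mathcal S(P)=\mathcal S(Q)$. *Model checking* for $\mathcal S$ is the problem of deciding, given $P$ and $M$, whether $M\in\mathcal S(P)$.

## 3 Robust Founded Semantics

We replace closed sets, which depend on how the rules are written, by a notion that refers only to SE-models.

**Definition 1.** Let $M$ be a model of $P$. A set $X$ is a *retract* of $P$ at $M$ if
$$(H,T)\in SE(P)\ \text{ and }\ M\subseteq T\quad\text{imply}\quad(H\cap X,\,T)\in SE(P).$$
The least retract is denoted by $Core_P(M)$. The model $M$ is *robust* if it is minimal and $M\subseteq Core_P(M)$. The set of robust models of $P$ is $\mathcal{RF}(P)$. □

The least retract exists because $At(P)$ is a finite retract and the intersection of two retracts is a retract.

**Lemma 1.** Let $M$ be a model of $P$.

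1. $Core_P(M)\subseteq Der_P(M)$.
2. If $T\supseteq M$ is a model of $P$ and $H\subseteq T$ is a minimal model of $P/T$, then $H\subseteq Core_P(M)$.

**Proof.** (1) We show that $X=Der_P(M)$ is a retract. Let $(H,T)\in SE(P)$ with $M\subseteq T$, and let $A\leftarrow B$ be a rule of $P/T$ with $B\subseteq H\cap X$. Then $H$ meets $A$. The rule also belongs to $P/M$, so $A\subseteq X$. Hence $H\cap X$ meets $A$.

(2) The set $H\cap Core_P(M)$ is a model of $P/T$, so it equals $H$. □

**Example 4.** Example 6 of Furfaro et al. is the program
$$a\vee b\vee c\leftarrow\qquad a\leftarrow\neg b\qquad b\leftarrow\neg c\qquad c\leftarrow\neg a.$$
Its minimal models are the three sets of two atoms, and none is stable. The reduct at the model $T=\{a,b,c\}$ has the minimal models $\{a\}$, $\{b\}$ and $\{c\}$. By Lemma 1(2), all three minimal models of the program are robust. □

The definition simplifies for programs shaped like Example 1. Let $\Pi$ be a positive program without denials. A set $X$ *preserves* $\Pi$ if $H\models\Pi$ implies $H\cap X\models\Pi$. We call $\Pi$ *irredundant* if there is no rule $A\leftarrow B$ in $\Pi$ and no $A'\subsetneq A$ such that $\Pi$ entails $A'\leftarrow B$.

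**Proposition 1.** Let $P=\Pi\cup K$, where $\Pi$ is a positive program without denials and $K$ consists of denials of the form $\leftarrow\neg a$. Let $M$ be a model of $P$.

1. The retracts of $P$ at $M$ are the sets that preserve $\Pi$.
2. If $\Pi$ is irredundant, then $Core_P(M)=Der_P(M)$.

**Proof.** (1) Since $M$ contains all atoms of $K$, we have $P/T=\Pi$ for every $T\supseteq M$. Moreover, every model $H$ of $\Pi$ occurs in an SE-model $(H,T)$ with $T\supseteq M$: take $T=H\cup M\cup At(P)$.

(2) Let $X=Core_P(M)$, and let $A\leftarrow B$ be in $\Pi$ with $B\subseteq X$. If $H\supseteq B$ is a model of $\Pi$, then $H\cap X$ is a model containing $B$, so it meets $A$. Thus $\Pi$ entails $A\cap X\leftarrow B$, and irredundancy gives $A\subseteq X$. Hence $X$ is closed, and Lemma 1(1) gives equality. □

In particular, the model of Example 1 is robust.

For arbitrary programs we use a normal form. Building a program from its SE-models is a familiar device (see Eiter et al. 2005). What matters here is that the heads are chosen minimal.

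**Definition 2.** Let $U=At(P)$. The program $P^c$ contains the following rules for each $T\subseteq U$.

- If $T\not\models P$, it contains the denial $\leftarrow T,\neg(U\setminus T)$.
- If $T\models P$, it contains every rule $A\leftarrow B,\neg(U\setminus T)$ such that $A,B\subseteq T$ and $A$ is an inclusion-minimal set meeting all members of $\{H\supseteq B:(H,T)\in SE(P)\}$. □

**Lemma 2.** $P^c\equiv_sP$, and $Der_{P^c}(M)=Core_P(M)$ for every model $M\subseteq U$ of $P$.

**Proof.** It suffices to compare pairs with $H\subseteq T\subseteq U$.

Let $(H,T)\in SE(P)$. A rule introduced for $T'$ contributes to $P^c/T$ only if $T\subseteq T'$. If $T'\not\models P$, then $T'\neq T$, so $T'\not\subseteq H$ and $H$ satisfies the reduced denial. If $T'\models P$, then $(H,T')\in SE(P)$ because $P/T'\subseteq P/T$, so $H$ satisfies the reduced rule by construction. Hence $H\models P^c/T$. The same argument for $(T,T)$ gives $T\models P^c$, so $(H,T)\in SE(P^c)$.

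Let $(H,T)\notin SE(P)$. If $T\not\models P$, then $T$ violates its own denial. Otherwise $T\setminus H$ meets every $H'\supseteq H$ with $(H',T)\in SE(P)$. It therefore contains a minimal set $A$ with this property. The rule $A\leftarrow H$ belongs to $P^c/T$ and is violated by $H$. In both cases $(H,T)\notin SE(P^c)$.

Thus $P^c\equiv_sP$, and Lemma 1(1) gives $Core_P(M)=Core_{P^c}(M)\subseteq Der_{P^c}(M)$.

It remains to show that $X=Core_P(M)$ is closed for $P^c$ at $M$. Let $A\leftarrow B$ be a rule of $P^c/M$ with $A\neq\emptyset$ and $B\subseteq X$. It was introduced for some model $T\supseteq M$. If $H\supseteq B$ and $(H,T)\in SE(P)$, then also $H\cap X\supseteq B$ and $(H\cap X,T)\in SE(P)$, so $A\cap X$ meets $H$. The minimality of $A$ now gives $A\subseteq X$. □

**Theorem 1.** For every program $P$,
$$\mathcal{SM}(P)\ \subseteq\ \mathcal{RF}(P)\ =\ \mathcal{MF}(P^c)\ =\ \bigcap_{Q\equiv_sP}\mathcal{MF}(Q).$$
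Moreover, $\mathcal{RF}$ is the greatest invariant semantics contained in $\mathcal{MF}$.

**Proof.** Stable models are minimal, so the inclusion follows from Lemma 1(2) with $H=T=M$.

The models and retracts of $P$ are determined by $SE(P)$, so $\mathcal{RF}$ is invariant. By Lemma 1(1), $\mathcal{RF}(P)=\mathcal{RF}(Q)\subseteq\mathcal{MF}(Q)$ for every $Q\equiv_sP$. By Lemma 2, equality holds for $Q=P^c$.

Finally, if $\mathcal S$ is invariant and contained in $\mathcal{MF}$, then $\mathcal S(P)=\mathcal S(P^c)\subseteq\mathcal{MF}(P^c)=\mathcal{RF}(P)$. □

It follows that robust and stable models coincide on normal and on positive programs. The model $\{eat,drink\}$ of Example 2 is not robust.

The two semantics also allow exactly the same replacements of subprograms. The proof adapts the contexts used by Lifschitz et al. (2001).

**Proposition 2.** $P\equiv_sQ$ iff $\mathcal{RF}(P\cup R)=\mathcal{RF}(Q\cup R)$ for all programs $R$.

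**Proof.** If $P\equiv_sQ$, then $P\cup R\equiv_sQ\cup R$, and invariance applies.

Suppose that $P\not\equiv_sQ$, and let $U=At(P\cup Q)$. If some $T\subseteq U$ is a model of just one program, let $R$ be the set of facts $T$. Then $T$ is a stable model of one union and not a model of the other.

Otherwise, up to symmetry, there is $(H,T)\in SE(P)\setminus SE(Q)$ with $H\subsetneq T\subseteq U$ and $T\models Q$. Let $R$ consist of the facts $H$, the rules $a\leftarrow b$ for $a,b\in T\setminus H$, and the denials $\leftarrow c$ for $c\in U\setminus T$. Within $U$, the only models of $R$ are $H$ and $T$. So $T$ is stable, hence robust, for $Q\cup R$. It is not robust for $P\cup R$, where $H$ is a retract at $T$. □

Invariance cannot be strengthened to uniform equivalence, in which the added programs $R$ are sets of facts. Every program is uniformly equivalent to a normal one (Eiter et al. 2004). A semantics that selects only founded models and respects uniform equivalence therefore selects only stable models. Brass and Dix (1997) obtain a similar collapse when a rule may be replaced by its unfoldings and tautologies and contradictions may be removed.

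## 4 Complexity and Program Size

The class $\Theta_2^P$ consists of the problems decidable in polynomial time with one round of parallel queries to an NP oracle. A fixed number of rounds gives the same class (Buss and Hay 1991). Below, a *formula* is a CNF whose clauses have between one and three literals. We use two standard results.

**Fact 3** (Wagner 1987). For every language in $\Theta_2^P$, an input can be mapped in polynomial time to formulas $\chi_1,\dots,\chi_{2m}$ such that the satisfiable ones form an initial segment, and the input is in the language iff this segment has even length. □

**Fact 4** (Valiant and Vazirani 1986). There are a polynomial $p$ and a randomized polynomial-time map $\varphi\mapsto\varphi'$ on formulas with the following properties. If $\varphi$ is unsatisfiable, so is $\varphi'$. If $\varphi$ is satisfiable, then $\varphi'$ has exactly one satisfying assignment with probability at least $1/p(|\varphi|)$. □

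Our randomized reductions run in polynomial time and always map yes-instances to yes-instances. They map a no-instance of length $n$ to a no-instance with probability at least $1-2^{-n}$.

For a positive program $\Pi$ without denials, define the *forced program*
$$\Pi^*=\Pi\cup\{\leftarrow\neg a: a\in At(\Pi)\}.$$
Its only minimal model is $At(\Pi)$. On forced programs, model checking for $\mathcal{MF}$ therefore takes polynomial time.

**Definition 3.** We consider four conditions on a semantics $\mathcal S$.

- **Foundedness.** Every member of $\mathcal S(P)$ is a founded model of $P$.
- **Inclusiveness.** If $\Pi$ is positive and has no denials, and every atom of $\Pi$ lies in some minimal model of $\Pi$, then $At(\Pi)\in\mathcal S(\Pi^*)$.
- **Resolution.** Adding a resolvent of two rules of $P$ does not change $\mathcal S(P)$.
- **Subsumption.** Deleting a rule subsumed by another rule of $P$ does not change $\mathcal S(P)$. □

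Inclusiveness says that if each atom is possible on its own, then constraints may demand all of them together. For $\Pi=\{a\vee b\leftarrow\}$, this is the two-atom version of Example 1. The semantics $\mathcal{RF}$ is inclusive by Lemma 1(2), and it satisfies the other three conditions by Theorem 1.

**Proposition 3.** Any three of the four conditions are satisfied by a semantics whose model checking problem is in coNP. In particular, $\mathcal{MF}$ satisfies all of them except Subsumption.

**Proof.** $\mathcal{MF}$ is founded, and it is inclusive because it contains $\mathcal{RF}$. A set closed under two rules of a reduct is closed under their resolvent. Adding a resolvent therefore changes neither the models nor the sets $Der_P(M)$.

$\mathcal{SM}$ satisfies all conditions except Inclusiveness, and $\mathcal{MM}$ satisfies all except Foundedness.

For the remaining case, let $P^-$ be the set of rules of $P$ that no rule of $P$ subsumes, and put $\mathcal S(P)=\mathcal{MF}(P^-)$. This semantics satisfies Subsumption. It is founded because $P^-\subseteq P$ has the same models as $P$. It is inclusive because it contains $\mathcal{RF}$.

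In each case, model checking consists of polynomial-time tests and one minimality test. □

We now show that the four conditions together make model checking harder. The first lemma gives a reason for which a model must be rejected.

**Lemma 3.** Let $\mathcal S$ satisfy Foundedness, Resolution and Subsumption. Let $\Pi$ be a positive program without denials or tautological rules. If some $X\subsetneq At(\Pi)$ preserves $\Pi$, then $At(\Pi)\notin\mathcal S(\Pi^*)$.

**Proof.** Let $M=At(\Pi)$, let $\Pi'$ be the set of prime implicates of $\Pi$, and put $Q=\Pi'\cup\{\leftarrow\neg a:a\in M\}$. By Fact 2, $\mathcal S(\Pi^*)=\mathcal S(Q)$.

The program $\Pi'$ is irredundant and has the same models as $\Pi$. It has no denials, because its atoms lie in its model $M$. Proposition 1 gives $Der_Q(M)=Core_Q(M)\subseteq X$. Hence $M$ is not a founded model of $Q$. □

Let $\varphi$ and $\psi$ be formulas over disjoint variables. We assume that some assignment falsifies $\psi$, which can be arranged by adding a unit clause on a new variable. Each variable $y$ gives two atoms $y$ and $\bar y$, one for each of its literals. An assignment is identified with its set of true literals. For a clause $c$, let $\bar c$ be the set of complements of its literals.

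With two new atoms $v$ and $w$, the program $G(\varphi,\psi)$ consists of the rules
$$
\begin{array}{lll}
r_1: & y\vee\bar y\leftarrow & \text{for each variable } y \text{ of } \varphi \text{ or } \psi,\\
r_2: & w\leftarrow\bar c & \text{for each clause } c \text{ of } \varphi,\\
r_3: & w\leftarrow y,\bar y\qquad y\leftarrow w\qquad \bar y\leftarrow w\quad & \text{for each variable } y \text{ of } \varphi,\\
r_4: & v\leftarrow\bar c & \text{for each clause } c \text{ of } \psi,\\
r_5: & v\vee w\leftarrow. &
\end{array}
$$
The groups $r_2$ and $r_3$ use the saturation technique of Eiter and Gottlob (1995). When $\psi$ is unsatisfiable, $r_5$ is implicitly subsumed by $v\leftarrow$, as in Example 3.

**Lemma 4.** Let $G=G(\varphi,\psi)$.

1. If $\varphi$ is unsatisfiable or $\psi$ is satisfiable, then every atom of $G$ lies in a minimal model of $G$.
2. If $\varphi$ has exactly one satisfying assignment and $\psi$ is unsatisfiable, then a proper subset of $At(G)$ preserves $G$.

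**Proof.** Let $L$ consist of $w$ and all literals over the variables of $\varphi$. Let $Z$ consist of all literals over the variables of $\psi$. By $r_1$–$r_3$, for every model $H$ the set $H\cap L$ is either $L$ or a satisfying assignment of $\varphi$.

(1) For every assignment $\tau\subseteq Z$, the set $\tau\cup\{v\}\cup L$ is a model. A minimal model inside it contains $\tau$ by $r_1$. If $\tau$ falsifies $\psi$, it also contains $v$ by $r_4$. This covers the atoms of $Z\cup\{v\}$.

It remains to cover $L$. If $\varphi$ is unsatisfiable, every model contains $L$. If some $\tau$ satisfies $\psi$, then $\tau\cup L$ is a model. A minimal model inside it contains $w$ by $r_5$, and hence contains $L$.

(2) Let $\sigma$ be the satisfying assignment of $\varphi$, and put $X=\sigma\cup Z\cup\{v\}$. Then $w\notin X$.

Let $H$ be a model of $G$. It contains an assignment to the variables of $\psi$, which falsifies some clause, so $v\in H$. Also $H\cap L$ is $L$ or $\sigma$. Therefore
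$$H\cap X=\sigma\cup(H\cap Z)\cup\{v\}.$$
This set satisfies $r_1$, makes all bodies in $r_2$ and $r_3$ false, and makes the heads of $r_4$ and $r_5$ true. □

**Theorem 2.** Let $\mathcal S$ satisfy the four conditions of Definition 3. Then model checking for $\mathcal S$ is

1. NP-hard under deterministic many-one reductions, even for nonrecursive forced programs;
2. $\Theta_2^P$-hard under randomized reductions, even for forced programs.

In particular, it is not in coNP unless NP = coNP.

**Proof.** (1) Let $\varphi$ be the formula with no variables and no clauses. It has exactly one satisfying assignment, the empty one. Then $\Pi=G(\varphi,\psi)$ contains only $r_1$, $r_4$ and $r_5$, so it is nonrecursive.

If $\psi$ is satisfiable, then $At(\Pi)\in\mathcal S(\Pi^*)$ by Lemma 4(1) and Inclusiveness. Otherwise $At(\Pi)\notin\mathcal S(\Pi^*)$ by Lemmas 4(2) and 3.

(2) Given an input of length $n$, compute the formulas of Fact 3 and put $\varphi_i=\chi_{2i-1}$ and $\psi_i=\chi_{2i}$. The input is a yes-instance iff, for every $i$, $\varphi_i$ is unsatisfiable or $\psi_i$ is satisfiable.

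Apply Fact 4 independently $n\cdot p(|\varphi_i|)$ times to each $\varphi_i$, obtaining formulas $\varphi_{ij}$. Let $\Pi$ be the union of copies of the programs $G(\varphi_{ij},\psi_i)$ over pairwise disjoint sets of atoms. Output $\Pi^*$ and $At(\Pi)$.

For a yes-instance, Lemma 4(1) applies to every component. The minimal models of $\Pi$ are the unions of one minimal model from each component. Thus every atom of $\Pi$ lies in a minimal model, and $At(\Pi)\in\mathcal S(\Pi^*)$.

For a no-instance, choose $i$ with $\varphi_i$ satisfiable and $\psi_i$ unsatisfiable. With probability at least $1-e^{-n}$, some $\varphi_{ij}$ has exactly one satisfying assignment. In that event, take the set given by Lemma 4(2) for this component, together with all atoms of the other components. This proper subset of $At(\Pi)$ preserves $\Pi$, so $At(\Pi)\notin\mathcal S(\Pi^*)$ by Lemma 3. □

The robust semantics meets this bound. Enlarging a candidate retract step by step would give only a $\mathrm P^{\mathrm{NP}}$ algorithm. We instead determine in advance, for all rules in parallel, which head atoms each rule contributes.

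**Theorem 3.** Model checking for $\mathcal{RF}$ is in $\Theta_2^P$. Hence it is $\Theta_2^P$-complete under randomized reductions.

**Proof.** Let $U=At(P)$. We reject unless $M\subseteq U$ and $M\models P$. One NP query decides whether $M$ is minimal. It remains to compute $Core_P(M)$.

Call a rule $r:A\leftarrow B,\neg C$ of $P$ *active* if $C\cap M=\emptyset$. For an active rule put
$$E_r=\{(H,T)\in SE(P):\ M\subseteq T\subseteq U,\ \ C\cap T=\emptyset,\ \ B\subseteq H\}.$$
Every $(H,T)\in E_r$ satisfies $H\cap A\ne\emptyset$.

A *packing* for $r$ is a sequence $(H_1,T_1),\dots,(H_k,T_k)$ in $E_r$, with $k\ge0$, such that the sets $H_i\cap A$ are pairwise disjoint. Its length $k$ is at most $|A|$. Its *weight* is $\sum_i|H_i|$, which is at most $|A||U|$. A packing is *optimal* if it has maximum length and, subject to that, minimum weight. Let $A_r$ be the set of atoms of $A$ that lie in some $H_i$ of some optimal packing.

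We claim that $X\subseteq U$ is a retract of $P$ at $M$ iff
$$B\subseteq X\ \text{ implies }\ A_r\subseteq X,\quad\text{for every active rule } r:A\leftarrow B,\neg C.\tag{$*$}$$

Suppose that $X$ is a retract and $B\subseteq X$. Replacing each $H_i$ of an optimal packing by $H_i\cap X$ gives a packing of the same length. Its weight cannot be smaller, so every $H_i$ is contained in $X$. Hence $A_r\subseteq X$.

For the converse, note first that $A_r$ meets $H$ for every $(H,T)\in E_r$. Otherwise $(H,T)$ could be appended to an optimal packing to give a longer one. Now assume $(*)$, and let $(H,T)\in SE(P)$ with $M\subseteq T\subseteq U$. Consider a rule $r$ of $P$ with $C\cap T=\emptyset$ and $B\subseteq H\cap X$. It is active and $(H,T)\in E_r$, so $H$ meets $A_r\subseteq A\cap X$. Thus $H\cap X\models P/T$, which proves the claim.

Two rounds of NP queries compute all the sets $A_r$.

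1. For every active rule and every possible length and weight, ask whether there is a packing with these parameters. The answers give the optimal parameters of each rule.
2. For every active rule and every $a\in A$, ask whether some packing with the optimal parameters has $a$ in one of its sets $H_i$.

The least set satisfying $(*)$ is then computed in polynomial time. By the claim it is $Core_P(M)$. Hardness follows from Theorem 2. □

Furfaro et al. state their results for a fixed datalog program $P$ and a varying database $D$. Write $P_D$ for the ground instantiation of $P$ together with the facts of $D$. The lower bounds for $\mathcal{RF}$ hold in this setting too.

**Corollary 1.** There is a fixed datalog program $P$ of three rules for which deciding $M\in\mathcal{RF}(P_D)$, given $D$ and $M$, is NP-hard, and $\Theta_2^P$-complete under randomized reductions.

**Proof.** Take
$$
\begin{array}{l}
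t(X)\vee t(Y)\leftarrow disj(X,Y)\\
t(X)\leftarrow horn(X,Y,Z,W),\,t(Y),\,t(Z),\,t(W)\\
\leftarrow atom(X),\,\neg t(X).
\end{array}
$$
Given a program $\Pi$ from the proof of Theorem 2, let $D$ list its atoms and rules, padding short bodies by repetition. Write $t(H)=\{t(a):a\in H\}$. Then $M=D\cup t(At(\Pi))$ is the only minimal model of $P_D$.

For every $T\supseteq M$, the reduct $P_D/T$ consists of $D$ and the instances of the first two rules. Its models inside $M$ are the sets $D\cup t(H)$ with $H\subseteq At(\Pi)$ and $H\models\Pi$. The intersection of any of its models with $M$ also has this form.

If every atom of $\Pi$ lies in a minimal model of $\Pi$, then $M$ is robust by Lemma 1(2). If $X\subsetneq At(\Pi)$ preserves $\Pi$, then $D\cup t(X)$ is a retract, so $M$ is not robust. These are the two cases that the reductions produce. Membership follows from Theorem 3. □

The additional cost does not carry over to query answering.

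**Corollary 2.** For ground programs, deciding whether a literal is true in some robust model is $\Sigma_2^P$-complete. Deciding whether it is true in all robust models is $\Pi_2^P$-complete.

**Proof.** For membership, guess a model or a countermodel and apply Theorem 3. Hardness holds already for the minimal models of positive programs (Eiter and Gottlob 1995), and these are the robust models. □

By Theorem 1, robust models can also be obtained by rewriting $P$ into $P^c$ and applying the original semantics. The program $P^c$ has at most $8^{|At(P)|}$ rules. Our last result shows that no strongly equivalent rewriting avoids exponential growth.

**Theorem 4.** For every $n\ge1$ there is a program $P_n$ with $4n+3$ atoms and $8n+4$ rules such that every $Q\equiv_sP_n$ with $\mathcal{MF}(Q)=\mathcal{RF}(P_n)$ has at least $2^n$ rules. The program $Q$ may use additional atoms.

**Proof.** Let $P_n$ consist of
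$$
\begin{array}{ll}
z\leftarrow\neg\bar z\qquad \bar z\leftarrow\neg z\qquad \leftarrow z,\bar z & (z\in\{x_1,\dots,x_n,y_1,\dots,y_n\})\\
\leftarrow f,x_i,\bar y_i\qquad \leftarrow f,\bar x_i,y_i & (1\le i\le n)\\
a\vee b\leftarrow\qquad a\leftarrow\neg f\qquad \leftarrow\neg a\qquad \leftarrow\neg b.\quad &
\end{array}
$$
For $\alpha,\beta\in\{0,1\}^n$, let $H_{\alpha\beta}$ be the set of $2n$ atoms that encodes $\alpha$ on the $x_i$ and $\beta$ on the $y_i$. Put
$$M_{\alpha\beta}=H_{\alpha\beta}\cup\{a,b\},\qquad T_\alpha=M_{\alpha\alpha}\cup\{f\}.$$
These are all the models within $At(P_n)$, and the $M_{\alpha\beta}$ are the minimal ones. The SE-models within $At(P_n)$ are:

- the pairs $(H,M_{\alpha\beta})$ with $H_{\alpha\beta}\cup\{a\}\subseteq H\subseteq M_{\alpha\beta}$;
- the pairs $(H,T_\alpha)$ with $H_{\alpha\alpha}\subseteq H\subseteq T_\alpha$ and $H\cap\{a,b\}\ne\emptyset$.

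If $\alpha\ne\beta$, no other listed model contains $M_{\alpha\beta}$. Hence $Core_{P_n}(M_{\alpha\beta})=H_{\alpha\beta}\cup\{a\}$, and $M_{\alpha\beta}$ is not robust.

Let $Q$ be as in the statement. For each $\alpha$ we have $T_\alpha\models Q$ and $(H_{\alpha\alpha},T_\alpha)\notin SE(Q)$. So $Q$ has a rule $r_\alpha:A\leftarrow B,\neg C$ with
$$C\cap T_\alpha=\emptyset,\qquad B\subseteq H_{\alpha\alpha},\qquad A\cap H_{\alpha\alpha}=\emptyset.$$
Since $(H_{\alpha\alpha}\cup\{b\},T_\alpha)\in SE(Q)$, the head $A$ contains $b$.

Suppose that $r_\alpha=r_\beta$ with $\alpha\ne\beta$. As $M_{\alpha\beta}\subseteq T_\alpha\cup T_\beta$, the rule $A\leftarrow B$ belongs to $Q/M_{\alpha\beta}$. By strong equivalence and Lemma 1(1),
$$B\subseteq H_{\alpha\alpha}\cap H_{\beta\beta}\subseteq H_{\alpha\beta}\cup\{a\}=Core_Q(M_{\alpha\beta})\subseteq Der_Q(M_{\alpha\beta}).$$
Thus $Der_Q(M_{\alpha\beta})$ also contains $b$, and $M_{\alpha\beta}\in\mathcal{MF}(Q)$. This contradicts $\mathcal{MF}(Q)=\mathcal{RF}(P_n)$. The $2^n$ rules $r_\alpha$ are therefore distinct. □

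## 5 Conclusion

The sensitivity of minimal founded semantics to subsumed rules is tied to its complexity. Unless NP = coNP, no founded, inclusive semantics that tolerates resolvents can remove this sensitivity and keep model checking in coNP. With parallel access to NP, one obtains full invariance under strong equivalence. The robust semantics does this while keeping every minimal founded model that an invariant restriction can keep.

The NP-hardness result is deterministic, and the size bound is unconditional. The $\Theta_2^P$-hardness proof uses random isolation, and we do not know whether it can be made deterministic.
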